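\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Submodularity of Time-Critical Adversarial Influence Blocking\\ via Superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{Time-Critical Adversarial Influence Blocking Maximization} (TC-AIBM), one chooses positive seeds so that as few nodes as possible adopt a competing negative message by a deadline.
Shi et al.\ showed that the objective is submodular under three tie-breaking rules.
However, their proof, like the standard proof without a deadline, must first characterize the saved nodes by shortest-path distances.
We remove this step.
First, we encode the arrival time and the priority of a message in one integer, so that all three rules become ``keep the smallest''.
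Then, regrouping minima shows that a joint cascade is the pointwise minimum of the separate cascades.
Finally, submodularity follows from one set identity.
The proof uses no paths, no distances and no outside theorem, and it also applies when nodes break ties by ranking their neighbors.
\end{abstract}

\section{Introduction}

\textit{Influence Maximization}~\cite{kempe} asks which seeds spread a message most widely through a network.
\textit{Adversarial Influence Blocking Maximization} (AIBM) asks instead which seeds best contain a rival message.
In both problems, submodularity is what gives the greedy algorithm its guarantee.

For two independent cascades that share their edge probabilities, this property has been studied under two kinds of tie-breaking.
\textit{i) Ties decided by the message.}
Budak et al.~\cite{budak} prove submodularity of the blocking objective in their campaign-oblivious model.
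Tong et al.~\cite{tong17} derive it for negative dominance from a comparison of distances in a live-edge graph, which is the simplest earlier proof we know.
Tong, Wu and Du~\cite{tong18} treat several cascades with dominant or homogeneous priorities.
\textit{ii) Ties decided by the sender.}
Carnes et al.~\cite{carnes} prove submodularity of competitive spread when a node copies a random sender; see also~\cite{clc}.
More recently, Shi et al.~\cite{shi} formulate the time-critical problem TC-AIBM.
Their main theorem, Theorem~1 of~\cite{shi}, gives submodularity under positive, negative and fixed dominance.

Nevertheless, the proofs in~\cite{tong17,shi} both pass through a necessary and sufficient distance criterion for a node to be saved.
The criterion changes with the rule.
Furthermore, a message can be stopped on its way, so a complete proof of the criterion has to control the intermediate nodes of a shortest path.

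To avoid this work, we examine a single timestep and observe that it commutes with taking minima.
The algebra is classical: our update is the Bellman--Ford recurrence, whose linearity over $(\min,+)$ and whose extension to order-preserving labels are standard in routing~\cite{carre,sobrinho}.
Ordinary linear superposition has been used to prove submodularity in a heat conduction model of influence~\cite{golnari}.
What we add is the use of this algebra to dispense with the distance criterion.

This paper makes two contributions.

$\bullet\ $ We give a short, self-contained proof of Theorem~1 of~\cite{shi}. One argument covers every deadline and all three rules, and it yields monotonicity as well.

$\bullet\ $ We show that the same argument handles ties decided by the sender, where distances to the seeds no longer determine who is saved.

\section{Preliminaries}
This section recalls the diffusion model and the objective of~\cite{shi}.

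\subsection{Time-Critical Diffusion Model}

\begin{definition}[Time-Critical Independent Cascade model]
Let $G=(V,E)$ be a directed graph with $n$ nodes and probabilities $p:E\to[0,1]$, and let $\tau\ge0$ be an integer.
At step $0$ the seeds become active, each with its own message.
At step $t=1,\dots,\tau$, every node $u$ activated at step $t-1$ offers its message along each edge $(u,w)$, independently with probability $p(u,w)$.
An inactive node that receives offers adopts one of them and becomes active.
An active node ignores all offers.
\end{definition}

Allowing these ignored offers is only a convenience and changes no outcome.
The model without a deadline is the case $\tau=n$.

Each edge is tried at most once, so, as in~\cite{kempe}, we may toss all coins in advance.
The successful edges form the \textit{live-edge graph} $L$, whose distribution does not depend on the seeds.

\subsection{Time-Critical AIBM}

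The seeds consist of a fixed negative set $S$ and a chosen positive set $A\subseteq V\setminus S$.
A message, and any node that adopts it, has the sign of the seed it came from.
Simultaneous offers are resolved by one of three rules:
\textit{1) Positive Dominance (PD)} prefers a positive message;
\textit{2) Negative Dominance (ND)} prefers a negative message;
\textit{3) Fixed Dominance (FD)} prefers the message whose seed is highest in a priority order on $V$.
This order is fixed, or drawn at random independently of $L$ and $A$.
Comparing seeds is the meaning of FD in Lemma~1 of~\cite{shi}. Section~\ref{sec:further} covers the variant that compares senders.

\begin{definition}[Negative Influence Reduction]
Let $N(A)$ be the set of negative nodes after step $\tau$ when the positive seed set is $A$. Define
\begin{equation}
\sigma^-_\tau(A)=\mathbb{E}\,|N(\varnothing)|-\mathbb{E}\,|N(A)|.
\end{equation}
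TC-AIBM is the problem of maximizing $\sigma^-_\tau(A)$ over $A\subseteq V\setminus S$ with $|A|\le k$.
\end{definition}

\section{Theoretical Analysis}\label{sec:main}
This section contains the whole proof.

\begin{definition}[Monotonicity and Submodularity]
A set function $f$ is monotone if every marginal gain $f(A\cup\{v\})-f(A)$, $v\notin A$, is nonnegative.
It is submodular if this gain never increases when $A$ is enlarged to a set that still omits $v$.
\end{definition}

Name the nodes $0,\dots,n-1$, with $S$ last under PD, with $S$ first under ND, and by decreasing priority under FD.
This numbering does not depend on $A$.
Each rule now reads: \textit{prefer the message with the smallest seed}.
(Under PD and ND this also chooses among messages of equal sign, which affects no node's sign or activation time.)
In this form the process makes no reference to signs and can be run from any seed set $X\subseteq V$.

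Fix $L$ and the numbering.
Give seed $v$ the \textit{stamp} $v$, and give an offer of its message at step $t$ the stamp $tn+v$.
A node keeps the stamp of the offer it adopts.
Let $x_t^X(w)$ be the stamp of $w$ after step $t$ in the run from $X$, or $\infty$ if $w$ is inactive.
An empty minimum is $\infty$.

\begin{lemma}[Superposition]\label{lem:sup}
For all $X,Y\subseteq V$ and $0\le t\le\tau$, we have $x_t^{X\cup Y}=\min\{x_t^X,x_t^Y\}$ at every node.
\end{lemma}

\begin{proof}
Stamps are ordered first by time and then by seed, so each node holds the smallest stamp it has seen.
By the end of step $t+1$, node $w$ has seen its initial stamp, if any, and the stamp $n+x_t^X(u)$ from each live in-neighbor $u$ that is active after step $t$. Thus
\begin{equation}\label{eq:step}
x_{t+1}^X(w)=\min\Bigl\{x_0^X(w),\ n+\min_{(u,w)\in L}x_t^X(u)\Bigr\}.
\end{equation}
The lemma holds for $t=0$ by definition.
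It passes from $t$ to $t+1$ by Eq.~\eqref{eq:step}, because minima can be regrouped and commute with adding $n$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $G$, $p$, $S$ and $\tau$, the function $\sigma^-_\tau$ is monotone and submodular under each of PD, ND and FD.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sup}, in the run from $S\cup A$ node $w$ ends with the smaller of $x_\tau^S(w)$ and $x_\tau^A(w)$.
A finite stamp identifies its seed by its residue modulo $n$, so these two values differ unless both are $\infty$, and
\begin{equation}\label{eq:neg}
N(A)=\{w\mid x_\tau^S(w)<x_\tau^A(w)\}.
\end{equation}
Applying Lemma~\ref{lem:sup} to $A\cup\{v\}$, where $v\notin S$, now gives
\begin{equation}\label{eq:cap}
N(A\cup\{v\})=N(A)\cap N(\{v\}).
\end{equation}
Taking expectations,
\[
\sigma^-_\tau(A\cup\{v\})-\sigma^-_\tau(A)=\mathbb{E}\,\bigl|N(A)\setminus N(\{v\})\bigr|.
\]
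This gain is nonnegative. It cannot increase as $A$ grows, since $N(A)$ can only shrink, by Eq.~\eqref{eq:cap}.
\end{proof}

For a monotone submodular $f$ with $f(\varnothing)=0$, $k$ greedy steps with exact marginal gains attain at least $(1-1/e)\max_{|A|\le k}f(A)$~\cite{nwf}.
Theorem~\ref{thm:main} therefore gives this ratio for TC-AIBM.
The guarantee claimed in~\cite{shi} for their sampling algorithm is a separate statement, and it fails for the algorithm as specified there (Appendix~\ref{app:bis}).

\section{Comparison and Extension}
This section relates the proof to earlier ones and extends it. Nothing here is needed for Theorem~\ref{thm:main}.

\subsection{The Distance Criterion}

Shi et al.\ state three distance criteria, build a coverage instance from them, and invoke the submodularity of coverage.
They argue sufficiency and necessity for PD and leave ND and FD to the reader.
Their argument identifies arrival times with distances and applies the tie-breaking rule only at the target node.
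It thus leaves open whether a message survives the intermediate nodes.

That question cannot be skipped.
Take $S=\{s\}$, $\tau=2$, and edges $s\to u_i$, $a_i\to u_i$, $u_i\to w$ for $i=1,2$, all of probability $1$.
Let $w$ use ND while $u_1,u_2$ use PD.
Then $\{a_1,a_2\}$ saves $w$, although neither seed is closer to $w$ than $s$ is.
Indeed $\sigma^-_2(\{a_i\})=1$ and $\sigma^-_2(\{a_1,a_2\})=3$, so submodularity fails; compare Example~3 of~\cite{tong18}.
Any proof must therefore use the consistency of the rule across nodes.
In Section~\ref{sec:main}, the common numbering supplies it, and no message has to be followed along a path.

Stamps do carry the same information as distances. The saving is that Eq.~\eqref{eq:step} never has to be solved.
If the criteria are wanted, they follow afterwards.
A lone seed $v$ meets no competition, so $x_\tau^{\{v\}}(w)=n\,d_L(v,w)+v$ when the distance $d_L(v,w)$ in $L$ is at most $\tau$, and $x_\tau^{\{v\}}(w)=\infty$ otherwise.
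By Lemma~\ref{lem:sup} and Eq.~\eqref{eq:neg}, a node $w\in N(\varnothing)$ is saved exactly when
\[
\min_{a\in A}\bigl(n\,d_L(a,w)+a\bigr)<\min_{s\in S}\bigl(n\,d_L(s,w)+s\bigr).
\]
The three numberings give the three criteria.

\subsection{Further Tie-Breaking Rules}\label{sec:further}

Under \textit{Neighbor Priority}, each node has its own fixed ranking of its in-neighbors and adopts the offer of the best-ranked sender.
Under \textit{Proportional Tie-Breaking}, it adopts one of the simultaneous offers uniformly at random.

\begin{theorem}\label{thm:sender}
The function $\sigma^-_\tau$ is monotone and submodular under Neighbor Priority and under Proportional Tie-Breaking.
\end{theorem}

Only the stamps change. The proof is in Appendix~\ref{app:sender}.

\section{Conclusion}
We have reproved the submodularity theorem of Shi et al.\ at full strength.
Once time and priority are written as one number, each diffusion step is a minimum, and cascades superpose.
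The nodes left negative by a set of positive seeds are then those left negative by each of its members, which gives monotonicity and submodularity together.

\appendix
\section{Appendix}

\subsection{Submodularity under Sender-Based Rules}\label{app:sender}

\begin{proof}[Proof of Theorem~\ref{thm:sender}]
Section~\ref{sec:main} used three facts about stamps: a node holds the smallest one it has seen, forwarding commutes with minima, and a stamp identifies its seed.

\textit{1. Neighbor Priority.}
Number the nodes arbitrarily.
Let stamps be words over $\{0,\dots,n-1\}$, ordered by length and then lexicographically, with $\infty$ above all words.
Seed $v$ holds the one-letter word $v$.
When $u$ makes an offer to $w$, it prefixes its stamp with its rank at $w$, where $0$ is best. Prefixing leaves $\infty$ unchanged.
An offer at step $t$ has $t+1$ letters, and simultaneous offers to $w$ are ordered by their distinct first letters, so each node holds the smallest stamp it has seen.
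Prefixing a fixed letter preserves order and hence commutes with minima.
The last letter identifies the seed.
The proofs of Lemma~\ref{lem:sup} and Theorem~\ref{thm:main} therefore apply, with prefixing on each edge in place of adding $n$.

\textit{2. Proportional Tie-Breaking.}
We use the standard random-permutation device~\cite{clc}: draw all rankings in advance, independently and uniformly.
The ranking at $w$ is first consulted when $w$ is activated, so it selects a uniformly random sender.
Thus $\sigma^-_\tau$ is an average of Neighbor Priority objectives, and averaging preserves both properties.
\end{proof}

\subsection{The Sampling Guarantee}\label{app:bis}

Shi et al.\ also claim a $(1-1/e-\varepsilon)(1-\psi)$-approximation for their Bidirectional Influence Sampling (BIS) algorithm.
As specified in~\cite{shi}, BIS draws reverse samples from uniformly random roots $w\in V\setminus S$ and keeps only those that reach $S$.
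It then weights each kept sample by the estimated probability that $S$ infects $w$.
This counts the infection probability twice.

For example, let $S=\{s\}$, $\tau=2$ and $k=1$.
Take an edge $s\to b$ of probability $1$, an edge $s\to a$ of probability $1/10$, and edges of probability $1$ from $a$ to $49$ leaves.
Then $\sigma^-_2(\{a\})=5$ and $\sigma^-_2(\{b\})=1$.
As the sample sizes grow, the BIS scores of $b$, of $a$ and of each leaf approach the proportions $1:\frac{50}{100}:\frac{1}{100}$.
So BIS selects $b$ with probability tending to $1$, and its ratio is $1/5$.
This does not affect Theorem~\ref{thm:main} or the guarantee for the greedy algorithm.

\end{document}
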